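\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title[A Direct Route to Chaos]{A Direct Route to Chaos for Follow-the-Regularized-Leader in Routing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We revisit the onset of chaos for Follow-the-Regularized-Leader (FoReL) dynamics in linear congestion games with two links. Bielawski, Chotibut, Falniowski, Kosiorowski, Misiurewicz and Piliouras proved that, if the links differ, every sufficiently large demand produces periodic orbits of all periods, positive topological entropy and Li-Yorke chaos. Their proof relies on four theorems of one-dimensional dynamics. We give a short proof of the full result that relies on none of them. One bound on the curvature of the regularizer yields two explicit disjoint intervals which orbits visit according to a prescribed schedule, and on one of which the dynamics expands distances. All three conclusions follow by elementary calculus, with an explicit threshold for the demand.
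\end{abstract}

\maketitle

\section{Introduction}

We consider a continuum of commuters who divide themselves every day between two roads and learn from the delays they have experienced. This is one of the smallest congestion games \cite{Ros}. The commuters learn by Follow the Regularized Leader (FoReL), a family of algorithms whose best known member is the Multiplicative Weights Update (MWU). With a constant learning rate, the split evolves under an interval map $f_{a,b}$, where $a$ is the demand multiplied by the learning rate and $b$ is the equilibrium split.

Li-Yorke chaos for MWU was proved in a particular congestion game in \cite{PPP}, and for every $b\ne1/2$ and all large $a$ in \cite{CFMP1,CFMP2}. Bielawski et al.\ \cite[Theorem 7.1 and Corollary 7.2]{FoReL} extended this to all steep symmetric convex regularizers: for $b\neq1/2$ and large $a$, the map $f_{a,b}$ has periodic orbits of all periods, has positive topological entropy and is Li-Yorke chaotic. Later work treats memory loss \cite{Memory}, heterogeneous populations \cite{Hetero} and invariant measures \cite{Natural}.

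The proof in \cite{FoReL}, which follows \cite{CFMP1}, finds a point with $f_{a,b}^3(x)<x<f_{a,b}(x)$ and leaves the rest to general theory. The theorem of Li, Misiurewicz, Pianigiani and Yorke \cite{LMPY} supplies an orbit of period three. Then Sharkovsky's theorem \cite{Sha} supplies the other periods, the Li-Yorke theorem \cite{LY} the scrambled set, and Misiurewicz's theorem \cite{Mis} the entropy. Recent proofs of chaos for related learning dynamics also pass through period three and \cite{LY}; see \cite{PGLM,Steier}. \textit{Can the chaotic orbits be obtained from the update rule itself, without this theory?}

\medskip
{\bf Our results \& method.} They can. Theorem \ref{main} recovers the whole result, for the same regularizers and games, and its proof quotes no theorem about dynamical systems. Four values of the map determine an interval $J$ around the equilibrium and an interval $K$ near the boundary, such that the image of $J$ contains $J\cup K$ and the image of $K$ contains $J$.

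An orbit of period three gives the same pattern. However, the intervals it gives share an endpoint, and nothing is known about the map on them except continuity. The general theorems have to overcome both obstacles, and in our construction neither arises: \emph{there is a gap between $J$ and $K$, and the map is invertible on $J$ and expands distances between orbits that stay there}. As a result, each period takes one application of the intermediate value theorem. The entropy bound is a count. The two conditions for a Li-Yorke pair are just the gap and the expansion.

\medskip
{\bf Earlier ideas that we use.} Formula \eqref{iter}, and the device of discarding a positive term from its sum, come from \cite{CFMP1,FoReL}. The covering pattern, and the use of rare visits to one interval to build a scrambled set, are due to Li and Yorke \cite{LY}. Closing up orbits along an inverse branch at a repelling fixed point is the idea of Marotto's snap-back repellers \cite{Mar}; see also \cite{Block}. Bounding entropy by counting itineraries is standard, and the value of our bound is the one known to follow from period three \cite{BGMY}. Our contribution is the choice of intervals and the estimate in Lemma \ref{key}, which let these ideas be applied to FoReL in their simplest form.

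\section{Model}

We use the setting of \cite{FoReL}. The total flow is $N>0$. When a fraction $x$ of it takes the first link, the two links cost
\[
c_1(x)=\alpha Nx,\qquad c_2(1-x)=\beta N(1-x),
\]
where $\alpha,\beta>0$ and $\alpha+\beta=1$. The difference of the costs is $N(x-\beta)$, so the Nash equilibrium is $x=\beta$. For a learning rate $\varepsilon>0$, FoReL selects
\begin{equation}\label{forel}
x_{n+1}=\arg\min_{x\in(0,1)}\Big(\varepsilon\sum_{j\le n}\big[c_1(x_j)\,x+c_2(1-x_j)\,(1-x)\big]+r(x)\Big).
\end{equation}
Throughout, the regularizer $r\in\mathcal C^2((0,1))$ is steep, symmetric and convex:
\begin{equation}\label{ssc}
\lim_{x\to0^+}r'(x)=-\infty,\qquad r(1-x)=r(x),\qquad r''(x)>0.
\end{equation}
These conditions hold for $r(x)=R(x,1-x)$ whenever $R$ belongs to the class $\mathbf{SSC}$ of \cite{FoReL}, by the definition of that class.

\section{The interval map generated by FoReL}

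Put $a=N\varepsilon$, $b=\beta$ and $\Psi=-r'$. By \eqref{ssc}, $\Psi(1-x)=-\Psi(x)$, and $\Psi$ is a decreasing homeomorphism of $(0,1)$ onto $\mathbb R$. The minimizer in \eqref{forel} is characterized by $\Psi(x_{n+1})=a\sum_{j\le n}(x_j-b)$. Subtracting consecutive equations gives $x_{n+1}=f_{a,b}(x_n)$, where
\begin{equation}\label{map}
\Psi(f_{a,b}(x))=\Psi(x)+a(x-b),\qquad x\in(0,1).
\end{equation}
As in \cite{FoReL}, we study this map for arbitrary initial states. Since $a(x-b)$ is bounded, setting $f_{a,b}(0)=0$ and $f_{a,b}(1)=1$ makes it continuous on $[0,1]$. Iterating \eqref{map}, we get for $x\in(0,1)$
\begin{equation}\label{iter}
\Psi(f_{a,b}^n(x))=\Psi(x)+aS_n(x),\qquad\text{where}\quad S_n(x)=\sum_{k=0}^{n-1}\big(f_{a,b}^k(x)-b\big).
\end{equation}
Multiplying \eqref{map} by $-1$ and using $\Psi(1-x)=-\Psi(x)$, we get
\begin{equation}\label{flip}
1-f_{a,b}(x)=f_{a,1-b}(1-x).
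\end{equation}

\section{Two notions of chaos}

Let $f\colon[0,1]\to[0,1]$ be continuous. By the period of a point we always mean its least period.

\begin{definition}[Li-Yorke chaos]
The map $f$ is \emph{Li-Yorke chaotic} if there is an uncountable set, called \emph{scrambled}, in which any two distinct points $x,y$ satisfy
\[
\liminf_{n\to\infty}|f^n(x)-f^n(y)|=0<\limsup_{n\to\infty}|f^n(x)-f^n(y)|.
\]
\end{definition}

\begin{definition}[Topological entropy \cite{AKM}]
For an open cover $\mathcal U$ of $[0,1]$, let $C_n(\mathcal U)$ be the least number of sets of the form $\bigcap_{k=0}^{n-1}f^{-k}(U_k)$, with $U_k\in\mathcal U$, needed to cover $[0,1]$. The \emph{topological entropy} of $f$ is
\[
h(f)=\sup_{\mathcal U}\lim_{n\to\infty}\frac1n\log C_n(\mathcal U).
\]
\end{definition}

\section{Chaos for sufficiently large $a$}

Fix $b\in(0,1)\setminus\{1/2\}$ and set
\begin{equation}\label{const}
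\delta=\min\Big\{\frac b3,\ \frac{1-b}3,\ \Big|b-\frac12\Big|\Big\},\qquad M=\max_{[\delta,1-\delta]}r'',\qquad a_b=\frac M\delta.
\end{equation}
Let $a>a_b$ and write $f=f_{a,b}$. Replacing $b$ by $1-b$ leaves these constants unchanged, and by \eqref{flip} it conjugates $f$ by the isometry $x\mapsto1-x$. In the lemmas and proofs below we therefore assume that $b<1/2$. Then
\begin{equation}\label{delta}
2\delta-b\le-\delta\qquad\text{and}\qquad 1-\delta-2b\ge\delta.
\end{equation}
The second inequality is where the asymmetry of the game enters. It says that one crowded day on the first link outweighs one empty day, so after a crowded day the players avoid that link twice in a row.

\subsection{Two intervals}

Let $J=[2\delta,1-\delta]$. The following lemma contains all the estimates we need.

\begin{lemma}\label{key}
The map $f$ has the following properties.
\begin{enumerate}[(i)]
\item Both $f(\delta)$ and $f(2\delta)$ are larger than $1-\delta$. Both $f(1-\delta)$ and $f^2(1-\delta)$ are smaller than $\delta$.
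\item It is one-to-one on $J$, and if $x,y,f(x),f(y)\in J$, then $|f(x)-f(y)|\ge2|x-y|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Psi$ is $M$-Lipschitz on $I=[\delta,1-\delta]$, so the interval $\Psi(I)$ is shorter than $a\delta$. As $\Psi$ is decreasing, \eqref{iter} shows that for $x\in I$
\[
S_n(x)\le-\delta\ \Longrightarrow\ f^n(x)>1-\delta,\qquad\quad S_n(x)\ge\delta\ \Longrightarrow\ f^n(x)<\delta.
\]
Now $S_1(\delta)$ and $S_1(2\delta)$ are at most $2\delta-b$, while $S_1(1-\delta)$ and $S_2(1-\delta)$ are at least $1-\delta-2b$. Thus (i) follows from \eqref{delta}.

Since $a>M/\delta>3M$, formula \eqref{map} gives for $x,y\in J$
\[
|\Psi(f(x))-\Psi(f(y))|\ge(a-M)|x-y|\ge2M|x-y|.
\]
So $f$ is one-to-one on $J$. If also $f(x),f(y)\in J$, the left side is at most $M|f(x)-f(y)|$, and (ii) follows.
\end{proof}

Put $c=f(1-\delta)\in(0,\delta)$ and $K=[c,\delta]$. The distance between $K$ and $J$ is $\delta$. Lemma \ref{key}(i) locates the images of their four endpoints, so the intermediate value theorem gives
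\begin{equation}\label{cover}
f(J)\supset J\cup K\qquad\text{and}\qquad f(K)\supset J.
\end{equation}
Call a set $E\subset\{0,1,2,\dots\}$ a \emph{schedule} if it contains no two consecutive integers.

\begin{lemma}\label{schedule}
For every schedule $E$ there is a point $x_E$ such that $f^n(x_E)\in K$ for $n\in E$, and $f^n(x_E)\in J$ for all other $n\ge0$.
\end{lemma}

\begin{proof}
Let $A_n=K$ for $n\in E$ and $A_n=J$ otherwise. By \eqref{cover}, $f(A_n)\supset A_{n+1}$. Taking successive preimages of a point of $A_n$, we see that the compact set $\bigcap_{k=0}^nf^{-k}(A_k)$ is nonempty. These sets decrease with $n$, so they have a common point.
\end{proof}

\subsection{Periodic orbits, entropy and a scrambled set}

\begin{theorem}\label{main}
Let $r$ satisfy \eqref{ssc}, let $b\in(0,1)\setminus\{1/2\}$, and let $a_b$ be given by \eqref{const}. For every $a>a_b$, the map $f_{a,b}$
\begin{enumerate}[(i)]
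\item has periodic orbits of all periods in $(0,1)$,
\item has topological entropy at least $\log\frac{1+\sqrt5}2>0$,
\item is Li-Yorke chaotic.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The point $b$ is fixed, so let $n\ge2$. By Lemma \ref{key}(ii) and \eqref{cover}, the inverse of $f|_J$ defines a continuous map $g\colon J\cup K\to J$. On $K$ the function $g^{n-1}$ takes values in $J$, whereas $f(c)$ lies to the left of $J$ and $f(\delta)$ lies to its right. Hence
\[
f(x)=g^{n-1}(x)\qquad\text{for some }x\in K.
\]
Then $f^k(x)=g^{n-k}(x)\in J$ for $0<k<n$, and $f^n(x)=x$. Since $x\notin J$, its period is $n$.

\smallskip
(ii) No member of the open cover $\mathcal U=\{[0,2\delta),(\delta,1]\}$ meets both $J$ and $K$. Therefore, if $E$ and $E'$ are distinct schedules contained in $\{0,\dots,n-1\}$, no set $\bigcap_{k=0}^{n-1}f^{-k}(U_k)$ with $U_k\in\mathcal U$ contains both $x_E$ and $x_{E'}$. So $C_n(\mathcal U)$ is at least the number $w_n$ of such schedules. We have $w_0=1$, $w_1=2$ and, according to whether $n-1\in E$ or not, $w_n=w_{n-2}+w_{n-1}$. By induction, $w_n\ge\big(\frac{1+\sqrt5}2\big)^n$.

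\smallskip
(iii) We use a version of the classical uncountable family of almost disjoint sets:
\[
E_t=\big\{\lfloor t\,3^k\rfloor:\ k\ge1\big\},\qquad t\in[1,2).
\]
For each $k\ge1$, the set $E_t$ has exactly one element in $[3^k,2\cdot3^k)$ and none in $[2\cdot3^k,3^{k+1})$. In particular, it is a schedule. Take $s\ne t$ and put $d_n=|f^n(x_{E_s})-f^n(x_{E_t})|$.

For all large $k$ we have $\lfloor s3^k\rfloor\ne\lfloor t3^k\rfloor$. At time $\lfloor t3^k\rfloor$ one orbit is then in $K$ and the other is in $J$. Thus $\limsup d_n\ge\delta$, and in particular $x_{E_s}\ne x_{E_t}$.

At the $3^k$ consecutive times in $[2\cdot3^k,3^{k+1})$ both orbits are in $J$. By Lemma \ref{key}(ii), their distance at least doubles from each of these times to the next. It never exceeds $1$, so $d_{2\cdot3^k}\le2^{1-3^k}$. Thus $\liminf d_n=0$, and $\{x_{E_t}:t\in[1,2)\}$ is an uncountable scrambled set.
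\end{proof}

Differentiating \eqref{map} gives $f_{a,b}'(b)=1-a/r''(b)$, which is less than $-2$ for $a>a_b$. Since $a=N\varepsilon$, we obtain the following statement about routing games.

\begin{corollary}
If $\alpha\ne\beta$, then for every learning rate $\varepsilon>0$ and every demand $N>M/(\varepsilon\delta)$ the Nash equilibrium is repelling, and the FoReL dynamics has all three properties in Theorem \ref{main}.
\end{corollary}

For example, MWU has $r''(x)=1/(x(1-x))$, so $N\varepsilon>1/(\delta^2(1-\delta))$ suffices. The threshold was chosen to keep the proof short, and we do not claim that it is sharp. The assumption $\alpha\neq\beta$ cannot be dropped, since for $b=1/2$ every orbit converges to a fixed point or to an orbit of period two \cite[proof of Theorem 7.3]{FoReL}.

\section{Conclusion}

Chaos in these routing games has two elementary causes. Under a large demand the players overreact, which makes the dynamics expanding around the equilibrium. When the links differ, the players can also avoid the better link for one day and then return to any split near the equilibrium. Such days can be placed at will, as long as no two are adjacent. Evenly spaced days give the periodic orbits, the number of possible placements gives the entropy, and increasingly rare days give the scrambled set. The resulting threshold depends on the regularizer only through its largest curvature on one compact interval.

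\end{document}
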